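\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Sn}{\mathcal S_n}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{\textbf{Optimal Cutoff Estimation under Skew-Normal and Skew-$t$ Models without Monotonicity or Non-Degeneracy: Limit Laws, Minimax Rates and Confidence Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diagnostic threshold is often estimated by fitting a distribution to each of two groups and minimising the fitted misclassification risk. For skew-normal and skew-$t$ fits, this estimator is known to be asymptotically normal when the likelihood ratio is monotone, the estimating equation has non-zero slope and the Fisher information is non-singular. Each condition can fail within these models.

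We remove all three. For correctly specified models and comparable group sizes, we obtain the limit law at every parameter value at which the risk is not minimised at an endpoint of the admissible interval. The key fact is that two weighted skew-normal densities that are not identical cross at most four times. This bound is sharp, and rests on a convexity inequality for the inverse Mills ratio. If skew-$t$ densities are allowed, there are at most $27$ crossings. For two skew-normal groups exactly three regimes result: a normal limit at rate $n^{-1/2}$, the cube root of a normal variable at rate $n^{-1/6}$, or a random choice between two cutoffs. The second regime occurs even under a strictly monotone likelihood ratio. In it, the $95\%$ Wald interval has limiting coverage $48.6\%$, and the rate cannot be improved in the local minimax sense.

We also give a confidence set whose coverage of each optimal cutoff tends to the nominal level uniformly over compact sets of the parameter values above. When the cutoff is unique, its length has the optimal order, and when the slope is also non-zero it is asymptotically equivalent to the Wald interval.
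\end{abstract}

\section{Introduction}

A laboratory that reports a continuous biomarker as positive or negative has to commit to a threshold. That threshold is estimated from reference samples of limited size and then applied to many patients, so its uncertainty matters as much as its value. The uncertainty is greatest when several thresholds have nearly the same expected cost, and this is also when the usual standard errors are least trustworthy.

The classical choice maximises the index of \citet{youden}; see \citet{fluss} for its estimation. Costs and prevalence lead instead to a point of the ROC curve with a prescribed slope \citep{metz}. Because antibody measurements tend to be asymmetric and heavy-tailed, \citet{source} study this threshold under scale mixtures of skew-normal distributions, working with the skew-normal (SN) and skew-$t$ (ST) families. Their main result, Theorem~5.13, states that the plug-in cutoff is asymptotically normal at rate $n^{-1/2}$. Besides boundary conditions that keep the cutoff interior, it assumes a monotone likelihood ratio (MLR), a non-zero slope of the estimating equation, and root-$n$ normality of the parameter estimator, which they obtain from non-singular Fisher information.

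These are real restrictions. For the ST--SN pairs fitted in their serological application, the likelihood ratio tends to zero in both tails, so it is not monotone on long intervals. The slope can vanish even under MLR, as we show below. The SN information matrix is singular at every normal distribution, so the binormal model is excluded.

Several earlier ideas bear on these difficulties. The singular information, and its removal by a centred parametrisation, go back to \citet{azzalini}; the asymptotic theory is due to \citet{rotnitzky}, \citet{chiogna} and \citet{hallin}. Roots of normal variables are familiar limits for quantiles at which the density vanishes \citep{smirnov,knight}. Inverting an estimating equation to avoid a small denominator is the device of \citet{anderson} and \citet{fieller}. More recently, \citet{liu} have derived Gaussian limits at the Youden cutoff under a density ratio model, again with the slope in a denominator. \citet{takatsu} construct uniformly valid confidence sets for general minimisation problems that adapt to the curvature, at the cost of sample splitting. None of these works determines which degeneracies the SN and ST cutoff problem can have, and we know of no result that does. We make three contributions, all for correctly specified SN or ST groups and interior optimal cutoffs.

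\smallskip

First, we bound the number of solutions of the estimating equation, over the whole parameter space and counting multiplicity (Theorem~\ref{thm:cross}). For two SN groups the sharp bound is four. It leaves only three possibilities: one simple minimiser, one minimiser at a triple root, or two simple minimisers.

\smallskip

Second, we find the limit law of the plug-in cutoff, computed from unrestricted maximum likelihood fits, without any of the three assumptions (Theorem~\ref{thm:main}). Root-$n$ normality holds if and only if the minimiser is unique and simple. In particular, neither MLR nor non-singular information is needed for it.

\smallskip

Third, we give a confidence set with asymptotically exact coverage, uniformly on compact parameter sets and without sample splitting (Theorem~\ref{thm:set}). When the cutoff is unique, we prove lower bounds of matching order for estimators and for confidence sets (Theorem~\ref{thm:lower}). For SN groups, the minimax rate over compact sets of MLR models is never slower than $n^{-1/6}$, and for some such sets it is exactly $n^{-1/6}$ (Corollary~\ref{cor:mlr}).

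\smallskip

Section~\ref{sec:smsn} establishes the required properties of the two families, and Section~\ref{sec:setup} sets out the diagnostic model. Section~\ref{sec:cutoff} contains the results on the cutoff. Section~\ref{sec:conclusions} discusses their scope.

\section{Skew-normal and skew-$t$ distributions}\label{sec:smsn}

\subsection{Definitions}

Let $\phi,\Phi$ be the standard normal density and distribution function, and $t_\nu,T_\nu$ their Student counterparts. With $y=(x-\xi)/\omega$, the SN and ST densities are
\[
\frac2\omega\,\phi(y)\,\Phi(\alpha y)
\qquad\text{and}\qquad
\frac2\omega\,t_\nu(y)\,T_{\nu+1}\Bigl(\alpha y\sqrt{\frac{\nu+1}{\nu+y^2}}\Bigr)
\]
\citep{book}. Their parameters are $\theta=(\xi,\log\omega,\alpha)\in\R^3$ and $\theta=(\xi,\log\omega,\alpha,\log(\nu-2))\in\R^4$. Both densities are positive and real analytic in $x$.

For a real analytic function $v\not\equiv0$, let $\Zc(v)$ be its number of real zeros, counted with multiplicity. We put $\Zc(0)=0$.

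\subsection{An inequality for the inverse Mills ratio}

Write $\zeta=\log\Phi$ and let $\zeta_j$ be its $j$th derivative, so that $\zeta_1=\phi/\Phi$ is the inverse Mills ratio. We use the standard facts that $\zeta_2=-\zeta_1(t+\zeta_1)\in(-1,0)$, $\zeta_2(-\infty)=-1$, and $\zeta_j(t)\sim\phi^{(j-1)}(t)$ as $t\to+\infty$.

The first assertion below is due to \citet{sampford}. We have not found the second in the literature. Removing $\Phi$ by repeated differentiation is a standard way of bounding the Mills ratio; see \citet{pinelis}.

\begin{lemma}[\textbf{Convexity of $\zeta_3^{-1/3}$}]\label{lem:mills}
On $\R$ we have $\zeta_3>0$, and $\psi=\zeta_3^{-1/3}$ satisfies $\psi''>0$.
\end{lemma}

\begin{proof}
Let $r\in\{1,2\}$, and let $A,B$ be polynomials of degrees at most $r$ and $r-1$, not both zero. We claim that $v=A\Phi+B\phi$ has at most $2r$ zeros. Indeed, $v^{(r+1)}=D\phi$ for a polynomial $D$ of degree at most $2r$. If $D=0$, then $v$ is a polynomial vanishing at $-\infty$, so $v=0$. Letting $t\to+\infty$ would give $A=0$, and then $B=0$. Hence $D\ne0$. Since $v$ and all its derivatives vanish at $-\infty$, Rolle's theorem shows that differentiation never lowers the number of zeros. Thus $\Zc(v)\le\Zc(D)\le2r$. In particular, $A+B\zeta_1$ has no zero of order $2r+1$ or more.

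If $\zeta_3(t_0)=0$, then $\zeta_1$ minus its tangent line at $t_0$ has a zero of order at least three, contradicting the case $r=1$. So $\zeta_3$ has no zero, and it is positive because it is positive for large $t$.

Next, $\psi''=(4\zeta_4^2-3\zeta_3\zeta_5)/(9\zeta_3^{7/3})$. For $B(t)=b_0+b_1(t-t_0)$,
\[
(B\zeta_1)'''(t_0)=b_0\zeta_4+3b_1\zeta_3,\qquad
(B\zeta_1)''''(t_0)=b_0\zeta_5+4b_1\zeta_4 .
\]
If $\psi''(t_0)=0$, the determinant of this system vanishes, and some $B\neq0$ makes both expressions zero. Subtracting from $B\zeta_1$ its quadratic Taylor polynomial then produces a zero of order at least five, contradicting the case $r=2$. Thus $\psi''$ has constant sign. A positive function on $\R$ cannot be strictly concave, so $\psi''>0$.
\end{proof}

\subsection{Crossings of two weighted densities}

\begin{theorem}[\textbf{Number of crossings}]\label{thm:cross}
Let each of $f_0,f_1$ be an SN or ST density, let $w_0,w_1>0$, and suppose that $\varphi=w_1f_1-w_0f_0\not\equiv0$. Then:
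\begin{enumerate}
\item if both densities are SN, $\Zc(\varphi)\le4$, and four distinct zeros can occur;
\item in all cases, $\Zc(\varphi)\le27$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The skew-normal bound.}
Put $a_k=\alpha_k/\omega_k$ and $y_k=a_k(x-\xi_k)$. The zeros of $\varphi$, with their multiplicities, are those of
\[
g=\log\frac{w_1f_1}{w_0f_0}=Q+\zeta(y_1)-\zeta(y_0),
\]
where $Q$ is a polynomial of degree at most two. We prove $\Zc(g)\le4$ for every such polynomial. By Rolle's theorem, we are done if
\[
g'''=a_1^3\zeta_3(y_1)-a_0^3\zeta_3(y_0)
\]
vanishes identically or has at most one zero. By Lemma~\ref{lem:mills}, this covers the case $a_0a_1\le0$. After reflecting $x$ and exchanging the groups, we may therefore assume $a_1\ge a_0>0$.

The function $g'''$ has the same sign and the same zeros, with multiplicity, as
\[
\Delta=\frac{\psi(y_0)}{a_0}-\frac{\psi(y_1)}{a_1}.
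\]
Since $\psi''>0$, the derivative $\Delta'=\psi'(y_0)-\psi'(y_1)$ has the sign of $y_0-y_1$. If $a_0=a_1$, then $\Delta\equiv0$ or $\Delta'$ has no zero, and we are done. If $a_1>a_0$, then $\Delta'$ is positive to the left of the point where $y_0=y_1$ and negative to its right. At that point $\Delta>0$. Hence $g'''$ has at most two zeros, and they are simple.

Suppose that it has two, $x_-<x_+$. Then $g''$ is strictly decreasing on $(-\infty,x_-]$ and on $[x_+,\infty)$. A zero of $g''$ in the first interval requires $g''(-\infty)>0$, and a zero in the second requires $g''(+\infty)<0$. These cannot both hold, because
\[
g''(-\infty)=Q''-a_1^2+a_0^2<Q''=g''(+\infty).
\]
So all zeros of $g''$ lie in $(x_-,\infty)$, or all lie in $(-\infty,x_+)$. On either interval $g'''$ has one zero. Therefore $\Zc(g'')\le2$ and $\Zc(g)\le4$.

\medskip\noindent
\textit{Sharpness.}
Given real $a_0,a_1,b_0,b_1,b_2$ and a small $\varepsilon>0$, take
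\begin{equation}\label{eq:eps}
\xi_1=0,\quad\omega_1=\varepsilon,\quad
\omega_0^{-2}=\varepsilon^{-2}+2b_2,\quad
\xi_0=-b_1\omega_0^2,\quad\alpha_k=a_k\omega_k .
\end{equation}
With a suitable ratio $w_1/w_0$, the function $g$ converges as $\varepsilon\to0$ to $b_0+b_1x+b_2x^2+\zeta(a_1x)-\zeta(a_0x)$, locally uniformly with all derivatives. The third derivative of $\zeta(2x)-\zeta(x)$ is positive at $0$ and negative for large $x$. Its third divided difference thus takes both signs, and so vanishes at some four distinct points. Hence, for $a_1=2$ and $a_0=1$, some choice of $b_0,b_1,b_2$ gives the limit four distinct zeros. They are simple by the bound just proved, and so they persist for small $\varepsilon$.

\medskip\noindent
\textit{The general bound.}
We use elimination by Rolle's theorem, in the manner of \citet{khovanskii}. If $v,\rho$ are analytic and $D\ne0$ is a polynomial of degree at most $r$, then
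\begin{equation}\label{eq:rolle}
\Zc(v)\le\Zc\bigl(D(v'+\rho v)-D'v\bigr)+r+1 .
\end{equation}
To see this, multiply $v$ by $\exp\int\rho$ to reduce to $\rho=0$. If $Dv'-D'v\equiv0$, then $v$ is a constant multiple of $D$. Otherwise apply Rolle's theorem to $v/D$ on the at most $r+1$ intervals where $D\neq0$, and note that at a zero of $D$ the order of $Dv'-D'v$ is at least that of $v$.

The standardised SN and ST densities satisfy, respectively,
\[
f'+yf=C\alpha\,e^{-(1+\alpha^2)y^2/2},\qquad
(\nu+y^2)f'+(\nu+1)yf=C\alpha\{\nu+(1+\alpha^2)y^2\}^{-(\nu+2)/2},
\]
with constants $C>0$. Hence $u_k=w_kf_k$ satisfies
\[
q_ku_k'+l_ku_k=s_ke_k,\qquad s_ke_k'=p_ke_k,
\]
where $q_k,s_k$ are positive polynomials of degree at most two, $l_k,p_k$ are polynomials of degree at most one, and $e_k$ is identically zero or nowhere zero. Put $D=q_0l_1-q_1l_0$, of degree at most three, and
\[
v_1=q_0(q_1\varphi'+l_1\varphi)=q_0s_1e_1-q_1s_0e_0-Du_0 .
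\]
By \eqref{eq:rolle} with the constant polynomial, $\Zc(\varphi)\le\Zc(v_1)+1$. If $D\ne0$, direct computation gives
\begin{gather*}
v_2:=D(v_1'+l_0v_1/q_0)-D'v_1=A_1e_1-A_0e_0,\\
A_k=D\bigl\{(q_{1-k}'+l_{1-k})s_k+q_{1-k}(s_k'+p_k)\bigr\}-D'q_{1-k}s_k .
\end{gather*}
If $D=0$, take $v_2=v_1$ and $A_k=q_{1-k}s_k$. In both cases $\deg A_k\le6$ and $\Zc(v_1)\le\Zc(v_2)+4$. If $A_0=0$, then $\Zc(v_2)\le6$. Otherwise
\[
A_0\Bigl(v_2'-\frac{p_0}{s_0}v_2\Bigr)-A_0'v_2
=e_1\Bigl\{A_0A_1'-A_0'A_1+A_0A_1\Bigl(\frac{p_1}{s_1}-\frac{p_0}{s_0}\Bigr)\Bigr\}.
\]
The expression in braces, multiplied by $s_0s_1$, is a polynomial of degree at most $15$. So $\Zc(v_2)\le15+7$, and $\Zc(\varphi)\le22+4+1$.
\end{proof}

\subsection{A regular parametrisation}

For the SN family we use the first three cumulants $\vartheta=(\kappa_1,\kappa_2,\kappa_3)$, a version of the centred parametrisation of \citet{azzalini}. With $d=\omega\alpha/\sqrt{1+\alpha^2}$,
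\[
\kappa_1=\xi+\sqrt{2/\pi}\,d,\qquad
\kappa_2=\omega^2-2d^2/\pi,\qquad
\kappa_3=k_3d^3,\qquad k_3=\sqrt{2/\pi}\,(4/\pi-1).
\]
Let $\chi=(\kappa_1,\kappa_2,d)$. The map $\theta\mapsto\chi$ is a diffeomorphism onto $\{\kappa_2>(1-2/\pi)d^2\}$, and $\theta\mapsto\vartheta$ is a smooth homeomorphism onto an open set. For the ST family put $\vartheta=\chi=\theta$. We index a distribution by whichever coordinates are convenient.

\begin{lemma}[\textbf{Scores and information}]\label{lem:score}
In either family, $\ell=\log f$ is continuously differentiable in $\vartheta$, and the score $\dot\ell=\nabla_\vartheta\ell$ is a smooth function of $(x,\chi)$. Locally uniformly in $\chi$, the functions $\ell$, $\dot\ell$ and the first two $\chi$-derivatives of $\dot\ell$ are bounded by a function $B(x)\ge1$, and $f\le\bar f$, where $\int B^3\bar f<\infty$. The information $I=E\,\dot\ell\dot\ell^\top$ is continuous and positive definite everywhere.
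\end{lemma}

\begin{proof}
\textit{Skew-normal family.}
Each $\zeta_j$ has polynomial growth, so the same holds, locally uniformly, for each $\chi$-derivative of $\ell$. Also $f\le Ce^{-x^2/C}$ locally uniformly. The SN law is that of $\xi+d|W_1|+\sqrt{\omega^2-d^2}\,W_2$, with $W_1,W_2$ independent standard normal. For fixed $\kappa_1,\kappa_2,s$, its characteristic function is therefore $\exp(i\kappa_1s-\kappa_2s^2/2)\{1+O(d^3)\}$. By uniqueness of Fourier transforms, $\partial_df=\partial_d^2f=0$ at $d=0$, and the same follows for $\ell$. Taylor's formula gives
\[
\partial_{\kappa_3}\ell=\frac{\partial_d\ell}{3k_3d^2}
=\frac1{3k_3}\int_0^1(1-r)\,(\partial_d^3\ell)(x;\kappa_1,\kappa_2,rd)\,dr .
\]
The right side is smooth in $(x,\chi)$, with derivatives of polynomial growth. By the mean value theorem it is also the derivative at $\kappa_3=0$. Finally, $\int x^j\dot\ell f$ is the $\vartheta$-gradient of the $j$th moment. For $j=1,2,3$ these gradients form a triangular matrix with unit diagonal, so the scores are linearly independent.

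\medskip\noindent
\textit{Skew-$t$ family.}
The argument of $T_{\nu+1}$ and its parameter derivatives are bounded in $x$, locally uniformly. We may thus take $B=C\log(2+|x|)$ and $\bar f=C(1+|x|)^{-3}$. As $x\to\pm\infty$,
\[
\partial_\nu\ell=-\log|x|+O(1),\quad
\partial_\xi\ell\to0,\quad
\partial_{\log\omega}\ell\to\nu,\quad
\partial_\alpha\ell\to\pm\frac{\sqrt{\nu+1}\,t_{\nu+1}(\alpha\sqrt{\nu+1})}{T_{\nu+1}(\pm\alpha\sqrt{\nu+1})}.
\]
In a vanishing linear combination of the scores, the coefficient of $\partial_\nu\ell$ must therefore be zero. The two limits of $\partial_\alpha\ell$ differ, so the coefficients of $\partial_\alpha\ell$ and $\partial_{\log\omega}\ell$ are zero too. As $\partial_\xi\ell\not\equiv0$, so is the last.

In both families, continuity of $I$ follows by dominated convergence.
\end{proof}

\section{Diagnostic model and notation}\label{sec:setup}

Group $0$ is healthy and group $1$ is diseased. In group $k$ the biomarker has density $f_k$ and distribution function $F_k$, from a specified family, SN or ST. We write $\theta=(\theta_0,\theta_1)\in\Theta$ and $\vartheta=(\vartheta_0,\vartheta_1)$ for the joint parameters. The known weights $w_k=\lambda_k\pi_k>0$ are products of a misclassification cost and a prevalence. For a threshold $c\in\C=[a,b]$, the risk and its derivative are
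\[
R(c;\theta)=w_1F_1(c)+w_0\{1-F_0(c)\},\qquad
\varphi(c,\theta)=w_1f_1(c)-w_0f_0(c).
\]
The likelihood ratio is $\Lambda=f_1/f_0$, and MLR means that it is strictly increasing on $\C$. Let
\[
\M(\theta)=\arg\min_{c\in\C}R(c;\theta),\qquad
\Theta^\circ=\{\theta:\M(\theta)\subset(a,b)\}.
\]
The set $\Theta^\circ$ is open. It contains every $\theta$ with $\varphi(a,\theta)<0<\varphi(b,\theta)$, and hence every parameter covered by Theorem~5.13 of \citet{source}.

We observe independent i.i.d.\ samples of sizes $n_0,n_1$, where $n=n_0+n_1\to\infty$ and $n_k/n\to\eta_k\in(0,1)$. The estimator $\hat\theta_k$ is a measurable maximiser of the likelihood of group $k$ over the whole parameter space, defined arbitrarily if none exists. The plug-in cutoff $\hat c$ is any measurable element of $\M(\hat\theta)$.

From now on, $\nabla$ is the gradient in $\vartheta$. Since $\nabla f_k=\dot\ell_kf_k$ and $\nabla F_k(c)=\int_{-\infty}^c\dot\ell_kf_k$, Lemma~\ref{lem:score} shows that $\nabla\partial_c^jR$ is jointly continuous for every $j\ge0$. Put
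\[
\Sigma(\theta)=\operatorname{diag}\bigl(\eta_0^{-1}I_0^{-1},\,\eta_1^{-1}I_1^{-1}\bigr),\qquad
\sigma^2(c,\theta)=\nabla\varphi(c,\theta)^\top\Sigma(\theta)\nabla\varphi(c,\theta).
\]
The derivatives of $R$ and of $\varphi$ with respect to $(\xi_1,\log\omega_1)$ are
\[
-w_1f_1(c)\,(1,\;c-\xi_1)
\qquad\text{and}\qquad
-w_1\bigl(f_1'(c),\;f_1(c)+(c-\xi_1)f_1'(c)\bigr).
\]
They are linear images of $\nabla R$ and $\nabla\varphi$. The first is injective in $c$, and the second never vanishes. Consequently
\begin{equation}\label{eq:nondeg}
c\mapsto\nabla R(c;\theta)\ \text{is injective},\qquad\sigma(c,\theta)>0 .
\end{equation}
Throughout, $W$ is a standard normal variable, $z_q=\Phi^{-1}(q)$, odd roots are real roots, and $|S|$ is the Lebesgue measure of a set $S$.

\section{Optimal cutoff selection without regularity conditions}\label{sec:cutoff}

\subsection{Classification of the optimal cutoffs}

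\begin{proposition}[\textbf{Number and order of the minimisers}]\label{prop:class}
Let $\theta\in\Theta^\circ$. Then $\M(\theta)=\{c_1,\dots,c_J\}$ is finite, and
\[
\varphi(c_j+u,\theta)=\beta_ju^{m_j}\{1+O(u)\},
\]
where $\beta_j>0$ and the \emph{order} $m_j$ is odd and at most $27$. Moreover:
\begin{enumerate}
\item if both groups are SN, exactly one of the following holds:
\[
\text{\rm(regular)}\ J=1,\ m_1=1;\qquad
\text{\rm(cubic)}\ J=1,\ m_1=3;\qquad
\text{\rm(tied)}\ J=2,\ m_1=m_2=1;
\]
\item all three cases occur with $w_0=w_1$, and the cubic case occurs with $\Lambda$ strictly increasing on $\R$;
\item with one ST and one SN group, the case $J=1$, $m_1=5$ occurs under MLR, for suitable weights and $\C$.
\end{enumerate}
\end{proposition}

\begin{proof}
The risk is not constant, so $\varphi\not\equiv0$. At an interior minimiser, the analytic function $\varphi$ has a zero of odd order with positive leading coefficient. Between two minimisers it has a further zero. Thus $\sum_jm_j+J-1\le\Zc(\varphi)$, and Theorem~\ref{thm:cross} gives the first assertion and part~1.

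\medskip\noindent
\textit{Part 2.}
Let $h$ be a standardised SN density with $\alpha>0$ and mode $x_0$. Then $(\log h)''<-1$ and $(\log h)'''>0$. Take $w_0=w_1$ and
\begin{equation}\label{eq:mirror}
f_1(x)=h(x_0+\varepsilon+x),\qquad f_0(x)=h(x_0+\varepsilon-x),\qquad\C=[-b,b].
\end{equation}
The function $g=\log\Lambda$ is odd, $g'''>0$, and $g'(0)$ has the sign of $-\varepsilon$. Hence $g'$ is even and increases to $\infty$ on $[0,\infty)$. For $\varepsilon<0$ we obtain the regular case. For $\varepsilon=0$, $g$ is strictly increasing with a triple zero at $0$, which is the cubic case. For $\varepsilon>0$, $g$ has exactly three zeros, $0$ and $\pm c_1$. As $R$ is even, $\pm c_1$ are both minimisers when $b>c_1>0$.

\medskip\noindent
\textit{Part 3.}
Use \eqref{eq:eps}, but let group $1$ be ST with $\nu=1/(\tau\varepsilon^4)$ and $\tau>0$. Up to an additive constant, $\log\Lambda$ now converges to
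\[
g(x)=b_1x+b_2x^2+\tau x^4/4+\zeta(a_1x)-\zeta(a_0x),
\]
with all $x$-derivatives, locally uniformly in $x$ and in the coefficients. For $\Omega(t)=t^3\zeta_3(t)-t^4\zeta_4(t)$ we have
\begin{equation}\label{eq:Omega}
x^3g'''(x)-x^4g''''(x)=\Omega(a_1x)-\Omega(a_0x).
\end{equation}
As $t\downarrow0$, $\Omega(t)\sim t^3\zeta_3(t)$ and $\Omega'(t)>0$. As $t\to\infty$, $\Omega(t)\sim t^7\phi(t)$, $\Omega'(t)<0$ and $t^3\zeta_3(t)=o(\Omega(t))$. We can therefore choose $a_1$ large and $a_0>0$ small with $\Omega(a_0)=\Omega(a_1)$ and
\[
6\tau:=a_0^3\zeta_3(a_0)-a_1^3\zeta_3(a_1)>0 .
\]
Then $g'''(1)=g''''(1)=0$, and differentiating \eqref{eq:Omega} gives $g^{(5)}(1)=a_0\Omega'(a_0)-a_1\Omega'(a_1)>0$. Choose $b_1,b_2$ so that $g'(1)=g''(1)=0$.

The map $(b_1,b_2,\tau,a_0)\mapsto(g',g'',g''',g'''-g'''')(1)$ has a triangular Jacobian with diagonal $1,2,6,-\Omega'(a_0)$. By Brouwer's theorem, this non-degenerate zero persists under uniformly small continuous perturbations. For small $\varepsilon$ we thus obtain a pair for which the first four derivatives of $\log\Lambda$ vanish at $1$ and the fifth is positive. Take $w_0/w_1=\Lambda(1)$ and a short interval $\C$ around $1$.
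\end{proof}

\subsection{Local behaviour of the optimal cutoff}

Fix $\theta^*\in\Theta^\circ$, and let $c_j,m_j,\beta_j$ be as in Proposition~\ref{prop:class}. Gradients written without a parameter are evaluated at $\theta^*$. The next result takes the place of the implicit function theorem.

\begin{proposition}[\textbf{Local expansion}]\label{prop:local}
Let $h\to0$ and $c\in\M(\vartheta^*+h)$, and let $c_j$ be the point of $\M(\theta^*)$ nearest to $c$. Then $c-c_j\to0$ and, uniformly in the choice of $c$,
\begin{align}
\beta_j(c-c_j)^{m_j}&=-\nabla\varphi(c_j)^\top h+o(\|h\|),\label{eq:loc1}\\
\nabla R(c_j)^\top h&\le\min_i\nabla R(c_i)^\top h+o(\|h\|).\label{eq:loc2}
\end{align}
\end{proposition}

\begin{proof}
The risks converge uniformly on $\C$, so $c-c_j\to0$. In particular $c$ is eventually interior, and
\[
0=\varphi(c,\vartheta^*+h)=\beta_j(c-c_j)^{m_j}\{1+o(1)\}+\nabla\varphi(c_j)^\top h+o(\|h\|).
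\]
This gives \eqref{eq:loc1}. For each $i$, we have $R(c;\vartheta^*+h)\le R(c_i;\vartheta^*+h)$ and $R(c;\vartheta^*)\ge R(c_i;\vartheta^*)$. Subtracting and expanding in $h$ gives \eqref{eq:loc2}.
\end{proof}

\subsection{Maximum likelihood estimation}

At a fixed parameter, asymptotic normality in centred coordinates is known \citep{rotnitzky,chiogna}. We need it along sequences of parameters and for the unrestricted maximiser, together with consistency of the observed information.

Let $\hat\Sigma$ be the block-diagonal matrix formed from $n$ times the inverse observed information matrices of the two samples, in the coordinates $\vartheta$. Put $\hat\sigma^2(c)=\nabla\varphi(c,\hat\theta)^\top\hat\Sigma\,\nabla\varphi(c,\hat\theta)$.

\begin{proposition}[\textbf{Locally uniform normality}]\label{prop:mle}
Let the data be drawn under $\theta_n\to\theta^*\in\Theta$. Then the maximum likelihood estimator exists with probability tending to one, and
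\[
\sqrt n(\hat\vartheta-\vartheta_n)\dto\mathcal N\bigl(0,\Sigma(\theta^*)\bigr),\qquad
\hat\Sigma\xrightarrow{P}\Sigma(\theta^*).
\]
\end{proposition}

\begin{proof}
It suffices to treat one group, whose size we call $n$. Let $f_n$ be the true density, $P_n$ its law and $\Pn$ the empirical law; a law applied to a function denotes its integral. The Kolmogorov distance $\Delta_n$ between $\Pn$ and $P_n$ is $o_p(1)$. Put $\mathcal L_n=\{\theta:\Pn\log f_\theta\ge\Pn\log f_n\}$.

\medskip\noindent
\textit{The scale cannot collapse.}
In both families $f_\theta(x)\le\omega^{-1}(1+y^2/3)^{-3/2}$. For the ST family this follows from $2t_\nu(0)<1$ and Bernoulli's inequality $(1+y^2/\nu)^{(\nu+1)/3}\ge1+y^2/3$. As the $f_n$ are uniformly bounded, there is $\delta>0$ such that, with probability tending to one, no interval of length $2\delta$ contains half of the sample. On that event $\Pn\log f_\theta\le\frac12\log\omega+C$ for every $\theta$. By Lemma~\ref{lem:score}, $\Pn\log f_n$ converges in probability to a constant. Hence there is a constant $K$ such that, with probability tending to one, $f_\theta\le K$ for all $\theta\in\mathcal L_n$.

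\medskip\noindent
\textit{Consistency of the density.}
Following \citet{geer}, put $v=\log\{(f_\theta+f_n)/(2f_n)\}\ge-\log2$. For $\theta\in\mathcal L_n$, concavity of the logarithm gives $\Pn v\ge0$. The inequality $\log t\le2(\sqrt t-1)$ and the Cauchy--Schwarz inequality give $P_nv\le-\|f_\theta-f_n\|_1^2/16$.

By Theorem~\ref{thm:cross}, each set $\{v>t\}$ is a union of at most $28$ intervals. Integrating over $t$, we get $|(\Pn-P_n)\min(v,M)|\le56(M+1)\Delta_n$ for every $M>0$. Therefore, on the event above,
\[
\sup_{\theta\in\mathcal L_n}\frac{\|f_\theta-f_n\|_1^2}{16}
\le56(M+1)\Delta_n+\Pn\Bigl(\log\frac{K+f_n}{2f_n}-M\Bigr)_+ .
\]
By Lemma~\ref{lem:score}, the mean of the last term tends to zero as $M\to\infty$, uniformly in large $n$. So the left side is $o_p(1)$.

\medskip\noindent
\textit{Consistency of the parameter.}
We check that $f_\theta\to f_{\theta^*}$ in $L^1$ forces $\theta\to\theta^*$. Along a subsequence, $\alpha$ converges in $[-\infty,\infty]$ and $\nu$ in $[2,\infty]$. The standardised laws then converge to a non-degenerate law. By convergence of types, $(\xi,\omega)$ converges along a further subsequence in $\R\times(0,\infty)$, and the limiting law has density $f_{\theta^*}$. An infinite limit of $\alpha$ would give a law on a half-line, so the limit is finite. In the SN family, the cumulants now identify the limit as $\theta^*$. In the ST family, $\nu=\infty$ would give Gaussian tails, while for finite $\nu$
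\[
f_\theta(x)\sim C_\nu\,\omega^\nu\,T_{\nu+1}(\pm\alpha\sqrt{\nu+1})\,|x|^{-\nu-1},\qquad x\to\pm\infty .
\]
This identifies $\nu$, $\alpha$ and $\omega$ in turn, and then $\xi$ is identified too.

Thus the non-empty closed set $\mathcal L_n$ lies in any given ball around $\theta^*$ with probability tending to one. So $\hat\theta$ exists, is consistent and solves $\Pn\dot\ell_{\hat\vartheta}=0$.

\medskip\noindent
\textit{Normality.}
The score is Lipschitz in $\chi$ with constant $CB(x)$. The bracketing maximal inequality \citep[Example~19.7 and Corollary~19.35]{vdv} then gives, for small $r$ and large $n$,
\[
E\sup_{\|\chi-\chi_n\|\le r}\bigl\|\sqrt n(\Pn-P_n)(\dot\ell_\chi-\dot\ell_{\chi_n})\bigr\|\le Cr .
\]
Also, as $\vartheta\to\vartheta^*$ and $n\to\infty$, integration of $\nabla f=\dot\ell f$ along a segment gives
\[
P_n\dot\ell_\vartheta=\int\dot\ell_\vartheta\,(f_n-f_\vartheta)=-\{I(\vartheta^*)+o(1)\}(\vartheta-\vartheta_n).
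\]
Hence $\{I(\vartheta^*)+o_p(1)\}\sqrt n(\hat\vartheta-\vartheta_n)=\sqrt n\,\Pn\dot\ell_{\vartheta_n}+o_p(1)$, and Lyapunov's theorem applies.

\medskip\noindent
\textit{Observed information.}
The same maximal inequality, together with $\hat\vartheta-\vartheta_n=O_p(n^{-1/2})$, shows that $\Pn\partial_\chi\dot\ell$ at $\hat\chi$ differs by $O_p(n^{-1/2})$ from its expectation under $f_{\hat\chi}$. That expectation is $-I(\hat\vartheta)\,\partial\vartheta/\partial\chi$. This settles the ST case.

In the SN case, $\partial\vartheta/\partial\chi=\operatorname{diag}(1,1,3k_3\hat d^2)$. Since $\sqrt n(\hat\kappa_3-\kappa_{3,n})$ has a non-degenerate normal limit, $P(|\hat\kappa_3|\le tn^{-1/2})\le Ct+o(1)$ for each $t>0$. Thus $\hat d\ne0$ with probability tending to one, and $\hat d^{-2}=O_p(n^{1/3})$. The observed information per observation is therefore $I(\hat\vartheta)+O_p(n^{-1/6})$.
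\end{proof}

\begin{remark}[No reparametrisation is needed in practice]
At a stationary point of the likelihood, $\hat\sigma(c)$ is invariant under local diffeomorphisms of the parameter. Since $\hat d\neq0$ with probability tending to one, it may be computed in the original coordinates $\theta$. Hence
\[
\hat V=\hat\sigma^2(\hat c)\big/\{\partial_c\varphi(\hat c,\hat\theta)\}^2
\]
is the variance estimator of \citet{source}.
\end{remark}

\subsection{Limit distribution of the cutoff estimator}

Let $Z\sim\mathcal N(0,\Sigma(\theta^*))$, and put
\[
G_j=-\nabla\varphi(c_j)^\top Z,\qquad H_j=\nabla R(c_j)^\top Z,\qquad\sigma_j=\sigma(c_j,\theta^*).
\]
By \eqref{eq:nondeg}, the $H_j$ are almost surely distinct, so $j^*=\arg\min_jH_j$ is well defined. Let $\hat\jmath$ index the point of $\M(\theta^*)$ nearest to $\hat c$. When $J=1$ we write $c^*,m,\beta,\sigma$ without subscripts.

\begin{theorem}[\textbf{Limit law at every interior configuration}]\label{thm:main}
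Let each group be SN or ST, and let $\theta^*\in\Theta^\circ$. Then
\begin{equation}\label{eq:main}
\Bigl(\hat\jmath,\ n^{1/(2m_{\hat\jmath})}(\hat c-c_{\hat\jmath})\Bigr)
\dto
\Bigl(j^*,\ (G_{j^*}/\beta_{j^*})^{1/m_{j^*}}\Bigr).
\end{equation}
In particular:
\begin{enumerate}
\item If $J=1$, then $n^{1/(2m)}(\hat c-c^*)\dto(\sigma W/\beta)^{1/m}$. The Wald interval $\hat c\pm z_{1-\gamma/2}(\hat V/n)^{1/2}$ has limiting coverage
\[
2\Phi(z_{1-\gamma/2}/m)-1 .
\]
\item If $J=2$ and $m_1=m_2=1$, then $P(\hat\jmath=j)\to1/2$. Given $\hat\jmath=j$, the limit of $\sqrt n(\hat c-c_j)$ is skew-normal with location $0$, scale $\sigma_j/\beta_j$ and shape $\rho_j/(1-\rho_j^2)^{1/2}$, where $\rho_j=\operatorname{corr}(G_j,H_{3-j}-H_j)$. It is half-normal if $|\rho_j|=1$.
\item There is a constant $c$ such that $\sqrt n(\hat c-c)$ has a normal limit if and only if $J=1$ and $m=1$.
\end{enumerate}
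For two SN groups, part~1 with $m\in\{1,3\}$ and part~2 cover all of $\Theta^\circ$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:mle}, $Z_n=\sqrt n(\hat\vartheta-\vartheta^*)\dto Z$. Apply Proposition~\ref{prop:local} with $h=Z_n/\sqrt n$. Since the $H_j$ are almost surely distinct, \eqref{eq:loc2} shows that $\hat\jmath=\arg\min_j\nabla R(c_j)^\top Z_n$ with probability tending to one. By \eqref{eq:loc1},
\[
\sqrt n\,\beta_{\hat\jmath}(\hat c-c_{\hat\jmath})^{m_{\hat\jmath}}=-\nabla\varphi(c_{\hat\jmath})^\top Z_n+o_p(1).
\]
The continuous mapping theorem gives \eqref{eq:main}.

\medskip\noindent
\textit{Part 1.}
The limit law is a special case of \eqref{eq:main}. For the coverage, note that
\[
\partial_c\varphi(\hat c,\hat\theta)=m\beta(\hat c-c^*)^{m-1}\{1+o_p(1)\}+O_p(n^{-1/2}).
\]
Hence $\sqrt n(\hat c-c^*)\,\partial_c\varphi(\hat c,\hat\theta)/\hat\sigma(\hat c)\dto mW$. The Wald interval covers $c^*$ exactly when this statistic is at most $z_{1-\gamma/2}$ in absolute value.

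\medskip\noindent
\textit{Part 2.}
The event $j^*=j$ is $\{H_{3-j}-H_j>0\}$, which has probability $1/2$. If $|\rho_j|<1$, its conditional probability given $G_j/\sigma_j=x$ is $\Phi(\rho_jx/(1-\rho_j^2)^{1/2})$, and Bayes' formula gives the SN density. If $|\rho_j|=1$, the event fixes the sign of $G_j$.

\medskip\noindent
\textit{Part 3.}
For $J=1$ this follows from part~1. For $J\ge2$, the indices $\arg\min_jH_j$ and $\arg\max_jH_j$ are almost surely different, and they have the same law by symmetry. So $j^*$ is not degenerate, and $\hat c$ does not converge to a constant.

The last assertion is Proposition~\ref{prop:class}.
\end{proof}

\begin{remark}[Interpretation]
For $J=m=1$ the limiting variance is $\sigma^2/\beta^2$, and the Wald interval is valid. This is the conclusion of \citet{source}, now without MLR and including normal groups fitted by SN models. For $m=3$ and $\gamma=0.05$ the coverage is $2\Phi(0.6533)-1\approx0.486$. The rate $n^{-1/6}$ in that case is caused by the flatness of the risk. It is unrelated to the known $n^{-1/6}$ rate of $\hat\alpha$ at $\alpha=0$: in \eqref{eq:mirror} both information matrices are non-singular.
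\end{remark}

\subsection{A uniformly valid confidence set}

The Wald interval fails because it divides by an estimated slope. Following the idea of \citet{fieller}, we test the first-order condition directly. We then discard stationary points whose fitted risk is clearly too large. With $z=z_{1-\gamma/2}$, define
\begin{equation}\label{eq:set}
\Sn=\Bigl\{c\in\C:\ \sqrt n\,|\varphi(c,\hat\theta)|\le z\,\hat\sigma(c),\quad
R(c;\hat\theta)\le R(\hat c;\hat\theta)+\frac{\log n}{\sqrt n}\Bigr\}.
\end{equation}
This requires no knowledge of $J$ or of the orders.

We shall use the classical sublevel estimate \citep[see][]{carbery}: if $|v^{(m)}|\ge\delta$ on an interval, then within that interval
\begin{equation}\label{eq:sub}
|\{|v|\le t\}|\le C_m(t/\delta)^{1/m}.
\end{equation}
Indeed, a compact subset of measure $L>0$ contains $m+1$ points at mutual distances at least $L/m$. The divided difference of $v$ at these points is at least $\delta/m!$ and at most $(m+1)t(m/L)^m$ in absolute value.

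\begin{theorem}[\textbf{Coverage and length}]\label{thm:set}
Let $K\subset\Theta^\circ$ be compact. Put $\bar m=3$ if both groups are SN, and $\bar m=27$ otherwise. Then:
\begin{enumerate}
\item $\displaystyle\sup_{\theta\in K}\ \sup_{c\in\M(\theta)}\bigl|P_\theta(c\in\Sn)-(1-\gamma)\bigr|\to0$;
\item $|\Sn|=O_p(n^{-1/(2\bar m)})$, uniformly over $\theta\in K$;
\item at any $\theta^*\in\Theta^\circ$ with $J=1$, writing $r_n=\{\sigma/(\beta\sqrt n)\}^{1/m}$,
\[
|\Sn|/r_n\dto(W+z)^{1/m}-(W-z)^{1/m}.
\]
If $m=1$, the symmetric difference of $\Sn$ and the Wald interval has measure $o_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For parts 1 and 2, compactness allows us to work along sequences $\theta_n\to\theta^*\in K$. By Proposition~\ref{prop:mle}, the fitted $R$ and $\varphi$ differ from their values at $\theta_n$ by $O_p(n^{-1/2})$, and $\hat\sigma\to\sigma(\cdot,\theta^*)$ in probability, all uniformly on $\C$.

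\medskip\noindent
\textit{Part 1.}
Take $x_n\in\M(\theta_n)$, which we may assume convergent. Since $\varphi(x_n,\theta_n)=0$, Proposition~\ref{prop:mle} and \eqref{eq:nondeg} give $\sqrt n\,\varphi(x_n,\hat\theta)/\hat\sigma(x_n)\dto W$. Moreover,
\[
R(x_n;\hat\theta)-R(\hat c;\hat\theta)\le2\sup_{c\in\C}|R(c;\hat\theta)-R(c;\theta_n)|=O_p(n^{-1/2}).
\]
So the second constraint in \eqref{eq:set} holds at $x_n$ with probability tending to one.

\medskip\noindent
\textit{Part 2.}
The second constraint confines $\Sn$, with probability tending to one, to any given neighbourhood of $\M(\theta^*)$. On a small interval around each $c_j$, the derivative $\partial_c^{m_j}\varphi(\cdot,\theta_n)$ is bounded away from zero for large $n$. The first constraint gives $\sup_{\Sn}|\varphi(\cdot,\theta_n)|=O_p(n^{-1/2})$. Now apply \eqref{eq:sub} and $m_j\le\bar m$.

\medskip\noindent
\textit{Part 3.}
Put $u=(c-c^*)/r_n$ and $W_n=-\sqrt n\,\nabla\varphi(c^*)^\top(\hat\vartheta-\vartheta^*)/\sigma$, so that $W_n\dto W$. The set $\Sn$ shrinks to $c^*$ in probability. Uniformly on shrinking neighbourhoods of $c^*$,
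\[
\sqrt n\,\varphi(c,\hat\theta)/\hat\sigma(c)=u^m\{1+o_p(1)\}-W_n+o_p(1).
\]
For bounded $u$ we have $R(c;\theta^*)-R(c^*;\theta^*)=O(r_n^{m+1})=o(n^{-1/2})$, so the second constraint holds there with probability tending to one. Thus, for every $\delta>0$, with probability tending to one,
\[
\{c:|u^m-W_n|\le z-\delta\}\subset\Sn\subset\{c:|u^m-W_n|\le z+\delta\}.
\]
This gives the limit of $|\Sn|/r_n$. For $m=1$ the Wald interval satisfies the same inclusions.
\end{proof}

\subsection{Optimality of the rates}

By Lemma~\ref{lem:score} and \citet[Lemma~7.6 and Theorem~7.2]{vdv}, the model is locally asymptotically normal in $\vartheta$, with information $\Sigma^{-1}$. Consider a test between $\vartheta^*+h_n/\sqrt n$ and $\vartheta^*+h_n'/\sqrt n$, where $h_n\to h$ and $h_n'\to h'$, and put $D^2=(h-h')^\top\Sigma^{-1}(h-h')$. The Neyman--Pearson lemma gives two standard bounds. The sum of the error probabilities is at least $2\Phi(-D/2)-o(1)$. At asymptotic level $\gamma$, the error of the second kind is at least $\Phi(z_{1-\gamma}-D)-o(1)$. The second part of the next theorem combines the latter bound with the argument of \citet{pratt}.

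\begin{theorem}[\textbf{Local lower bounds}]\label{thm:lower}
Let $\theta^*\in\Theta^\circ$ have $J=1$, let $r_n$ be as above, and put $\vartheta_{n,s}=\vartheta^*-s\,\Sigma\nabla\varphi(c^*)/(\sigma\sqrt n)$.
\begin{enumerate}
\item For any estimators $\tilde c_n$, any $t>0$ and any $s>t^m$,
\[
\liminf_n\ \max_{\vartheta\in\{\vartheta_{n,s},\,\vartheta_{n,-s}\}}
P_\vartheta\bigl\{\operatorname{dist}(\tilde c_n,\M(\vartheta))>tr_n\bigr\}\ge\Phi(-s).
\]
The plug-in cutoff satisfies $\operatorname{dist}(\hat c,\M(\vartheta_n))=O_p(r_n)$ along every sequence $\vartheta_n=\vartheta^*+O(n^{-1/2})$.
\item Let $\tilde{\mathcal S}_n$ be jointly measurable random sets such that, for some neighbourhood $U$ of $\theta^*$,
\[
\liminf_n\ \inf_{\theta\in U}\ \inf_{c\in\M(\theta)}P_\theta(c\in\tilde{\mathcal S}_n)\ge1-\gamma .
\]
Then
\[
\liminf_n\frac{E_{\theta^*}|\tilde{\mathcal S}_n|}{r_n}\ge\int_{\R}\Phi(z_{1-\gamma}-|u|^m)\,du .
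\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:loc1}, if $s_n\to s$, every point of $\M(\vartheta_{n,s_n})$ has the form $c^*+r_n\{s^{1/m}+o(1)\}$.

\medskip\noindent
\textit{Part 1.}
Test $\vartheta_{n,s}$ against $\vartheta_{n,-s}$ by the sign of $\tilde c_n-c^*$. For large $n$, an error implies that the distance exceeds $tr_n$. Here $D=2s$, which gives the lower bound. Under $\vartheta_n$, Propositions~\ref{prop:local} and~\ref{prop:mle} place both $\hat c$ and $\M(\vartheta_n)$ within $O_p(r_n)$ of $c^*$.

\medskip\noindent
\textit{Part 2.}
Fix $u\ne0$. Locally uniformly in $(v,s)$, and together with the first derivative in $v$,
\[
\sqrt n\,\varphi(c^*+r_nv,\vartheta_{n,s})/\sigma\to v^m-s .
\]
By the intermediate value theorem, there are $s_n\to u^m$ such that $c^*+r_nu$ is a zero of $\varphi(\cdot,\vartheta_{n,s_n})$. Since $mv^{m-1}>0$ near $u$, for large $n$ this is the only zero with $v$ in a fixed neighbourhood of $u$. All minimisers are zeros with $v\to u$, so $\M(\vartheta_{n,s_n})=\{c^*+r_nu\}$.

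The test that rejects $\vartheta_{n,s_n}$ when $c^*+r_nu\notin\tilde{\mathcal S}_n$ thus has asymptotic level $\gamma$. Against $\vartheta^*$ we have $D=|u|^m$, so
\[
\liminf_nP_{\theta^*}(c^*+r_nu\in\tilde{\mathcal S}_n)\ge\Phi(z_{1-\gamma}-|u|^m).
\]
Integrate over $u$, using Fubini's theorem and Fatou's lemma.
\end{proof}

\begin{remark}[Comparison of constants]
The limit law in Theorem~\ref{thm:set}(3) has mean
\[
\int P(|u^m-W|\le z)\,du\le\int\Phi(z_{1-\gamma/2}-|u|^m)\,du .
\]
This is the lower bound of Theorem~\ref{thm:lower}(2) with $\gamma/2$ in place of $\gamma$.
\end{remark}

Finally, we return to MLR models and determine what can be guaranteed there without an assumption on the slope.

\begin{corollary}[\textbf{Minimax rate under MLR}]\label{cor:mlr}
Let both groups be SN, let $K\subset\Theta^\circ$ be compact, and let $K_{\mathrm{MLR}}$ consist of the points of $K$ that satisfy MLR. Then $\hat c-c^*(\theta)=O_p(n^{-1/6})$ uniformly over $K_{\mathrm{MLR}}$. If $w_0=w_1$, $\C=[-b,b]$, and $K$ is a neighbourhood of the pair \eqref{eq:mirror} with $\varepsilon=0$, then for some $t>0$
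\[
\liminf_n\ \inf_{\tilde c_n}\ \sup_{\theta\in K_{\mathrm{MLR}}}P_\theta\bigl\{|\tilde c_n-c^*(\theta)|>tn^{-1/6}\bigr\}>0 .
\]
\end{corollary}

\begin{proof}
\textit{Upper bound.}
Let $\theta_n\in K_{\mathrm{MLR}}$ converge to $\theta^*$. Then $\Lambda(\cdot;\theta^*)$ is non-decreasing, so $J=1$, and both $\hat c$ and $c^*(\theta_n)$ converge to $c^*$. Since $\varphi=w_1f_0\,(\Lambda-w_0/w_1)$, MLR implies that on the segment joining these two points
\[
|\varphi(\cdot,\theta_n)|\le C|\varphi(\hat c,\theta_n)|=O_p(n^{-1/2}).
\]
The last step uses $\varphi(\hat c,\hat\theta)=0$. Now apply \eqref{eq:sub} with $m\le3$.

\medskip\noindent
\textit{Lower bound.}
Start from the pair \eqref{eq:mirror} with $\varepsilon=0$, and put $\ell_1=\log f_1$, so that $\ell_1'(0)=0$ and $\ell_1''<-1$. With $\delta=n^{-1/2}$, replace $f_1(x)$ by $(1+\delta)f_1((1+\delta)x-L\delta)$. The derivative of $\log\Lambda$ changes by
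\[
\delta\{\ell_1'(x)+(x-L)\ell_1''(x)\}+O(\delta^2).
\]
For a large fixed $L$ and all large $n$, this is positive on $\C$, so the new pair lies in $K_{\mathrm{MLR}}$. The value of $\varphi$ at $0$ becomes $w_1f_1(0)\delta+O(\delta^2)$. By \eqref{eq:loc1}, the cutoff moves by $\{w_1f_1(0)\delta/\beta\}^{1/3}\{1+o(1)\}$ in absolute value. The two parameters differ by $\{h+o(1)\}/\sqrt n$ for a fixed vector $h$, so no test separates them with both errors tending to zero. The claim follows as in Theorem~\ref{thm:lower}(1).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For correctly specified SN and ST models with interior optimal cutoffs, the behaviour of the plug-in estimator is governed by the number of minimisers of the risk and their orders. Monotonicity of the likelihood ratio and singularity of the SN information play no further role. For two SN groups, the four-crossing bound reduces the possibilities to three, and all of them occur. The Wald interval is valid in the regular case but undercovers severely in the cubic case. The set \eqref{eq:set} uses only quantities already needed for the Wald interval. It loses nothing to first order in the regular case and keeps its level in the others.

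\subsection*{Limitations and extensions}

The bound $27$ is not claimed to be sharp. When ST groups are allowed, Theorem~\ref{thm:main} gives the limit law for whichever orders arise, and order five does arise, but we have not determined the largest possible order.

The family of each group is taken as known. We do not cover data-driven selection between SN and ST, the boundary value $\nu=\infty$ of an ST fit, other mixing distributions, or minimisers at the endpoints of $\C$. All inferential results are asymptotic, and the finite-sample coverage of \eqref{eq:set} has not been examined by simulation.

\begin{thebibliography}{99}\small

\bibitem[Anderson and Rubin(1949)]{anderson}
Anderson, T.W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20, 46--63.

\bibitem[Azzalini(1985)]{azzalini}
Azzalini, A. (1985). A class of distributions which includes the normal ones. \emph{Scand. J. Statist.} 12, 171--178.

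\bibitem[Azzalini and Capitanio(2014)]{book}
Azzalini, A. and Capitanio, A. (2014). \emph{The Skew-Normal and Related Families}. Cambridge University Press.

\bibitem[Carbery et~al.(1999)]{carbery}
Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12, 981--1015.

\bibitem[Chiogna(2005)]{chiogna}
Chiogna, M. (2005). A note on the asymptotic distribution of the maximum likelihood estimator for the scalar skew-normal distribution. \emph{Stat. Methods Appl.} 14, 331--342.

\bibitem[de~Paula et~al.(2026)]{source}
de Paula, R., Mouri\~no, H. and Dias Domingues, T. (2026). Parametric ROC analysis and optimal cutoff selection under scale mixtures of skew-normal distributions: a decision-theoretic framework with asymptotic inference. arXiv:2605.07829.

\bibitem[Fieller(1954)]{fieller}
Fieller, E.C. (1954). Some problems in interval estimation. \emph{J. R. Statist. Soc. B} 16, 175--185.

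\bibitem[Fluss et~al.(2005)]{fluss}
Fluss, R., Faraggi, D. and Reiser, B. (2005). Estimation of the Youden index and its associated cutoff point. \emph{Biom. J.} 47, 458--472.

\bibitem[Hallin and Ley(2014)]{hallin}
Hallin, M. and Ley, C. (2014). Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. \emph{Bernoulli} 20, 1432--1453.

\bibitem[Khovanskii(1991)]{khovanskii}
Khovanskii, A.G. (1991). \emph{Fewnomials}. American Mathematical Society.

\bibitem[Knight(1998)]{knight}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.

\bibitem[Liu et~al.(2026)]{liu}
Liu, S., Tian, Q., Wang, C. and Li, P. (2026). Semiparametric joint inference for sensitivity and specificity at the Youden-optimal cut-off. arXiv:2602.23045.

\bibitem[Metz(1978)]{metz}
Metz, C.E. (1978). Basic principles of ROC analysis. \emph{Semin. Nucl. Med.} 8, 283--298.

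\bibitem[Pinelis(2002)]{pinelis}
Pinelis, I. (2002). Monotonicity properties of the relative error of a Pad\'e approximation for Mills' ratio. \emph{J. Inequal. Pure Appl. Math.} 3, Article 20.

\bibitem[Pratt(1961)]{pratt}
Pratt, J.W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56, 549--567.

\bibitem[Rotnitzky et~al.(2000)]{rotnitzky}
Rotnitzky, A., Cox, D.R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.

\bibitem[Sampford(1953)]{sampford}
Sampford, M.R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.

\bibitem[Smirnov(1952)]{smirnov}
Smirnov, N.V. (1952). Limit distributions for the terms of a variational series. \emph{Amer. Math. Soc. Translation} No.~67.

\bibitem[Takatsu and Kuchibhotla(2025)]{takatsu}
Takatsu, K. and Kuchibhotla, A.K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

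\bibitem[van~de Geer(1993)]{geer}
van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. \emph{Ann. Statist.} 21, 14--44.

\bibitem[van~der Vaart(1998)]{vdv}
van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Youden(1950)]{youden}
Youden, W.J. (1950). Index for rating diagnostic tests. \emph{Cancer} 3, 32--35.

\end{thebibliography}

\end{document}
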